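# How to Achieve Privacy Against a Dishonest Half-Duplex Node in Bidirectional Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bidirectional relaying with a confidential message, the non-intended node is also one of the transmitters of the multiple access phase. We allow it to cheat there. In each slot it either transmits a letter of its choice and hears nothing, or stays silent and hears the other node without noise. No key is shared in advance. Reliability is required for honest behavior and secrecy for every behavior. For two-phase decode-and-forward relaying over scalar Gaussian channels with positive powers, we derive the secrecy capacity region. It equals the region for an obedient node without a direct link, even if the cheating node has unlimited power. For finite alphabets we prove a dichotomy. If the node can overwrite the multiple access channel, this phase contributes no secrecy. Otherwise cheating costs nothing, provided that the honest node signals with letters that cannot be imitated by silence or by a mixture of different channels. Without this proviso, we determine the largest confidential rate of every finite network.

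## I. Introduction

In decode-and-forward bidirectional relaying, two nodes first send their messages to a relay in a multiple access (MAC) phase. The relay then returns both messages in a bidirectional broadcast (BBC) phase, in which each node uses its own message as side information.

Wyrembelski and Boche [1], [2] let the relay add a message for node 1 that must be hidden from node 2. Building on the broadcast channel with confidential messages [3], they found the capacity-equivocation region of the BBC phase. Gaussian channels are treated in [4] and strong secrecy in [5]. In these works node 2 is a passive receiver, and no confidential rate is possible if it has the better channel from the relay.

The MAC phase suggests a remedy. Node 1 can send the relay a key, whose value for a wiretap channel is well understood [6], [7]. Node 2 should not hear this key, since it is half-duplex and is transmitting at the same time. But this argument trusts the very node that is to be kept ignorant. Node 2 can pause and listen, or it can try to replace the key by one of its own. It can also try to make its own decoded message depend on the key, so that the relay broadcasts the key back. We ask how much privacy survives when node 2 is free to do all of this.

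Several related problems have been studied. The users of the MAC with confidential messages [8] overhear each other but follow the protocol, while the users in [9] may lie in their acknowledgments. Outside adversaries that choose between jamming and listening appear in [10], [11]. In [12] the legitimate parties learn an adversary's actions before deciding which bits are secret. Closest to this work is keyless authentication, where an overwritability condition separates zero capacity from full capacity. This was shown for point-to-point channels in [13], for the Byzantine MAC in [14], and for adversaries that see past outputs in [15]. These results protect the integrity of the honest user's message. They do not limit what the adversary hears or what is decoded in its name.

We show that the relay can verify, at no cost in rate, that node 2 really transmitted the decoded codeword in almost all slots. This holds for Gaussian channels and, under the conditions of Theorem 2, for finite ones. The public message of node 2 thereby becomes a proof that it was not listening. The use of random test positions to detect an eavesdropper is borrowed from quantum key distribution [16]. Here the half-duplex constraint takes the place of measurement disturbance.

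*Notation:* Logarithms are to base 2, $[x]^+=\max\{x,0\}$, $C(x)=\frac12\log(1+x)$, and $d_H$ is the Hamming distance. The distance between probability laws is total variation.

## II. Bidirectional Relay Network with a Dishonest Node

The *uplink* is a memoryless MAC $G(y_0|a,s)$ with inputs $a\in\mathcal A$ from node 1 and $s\in\mathcal S$ from node 2. We write $G_s$ for the channel from $a$ to $y_0$ that the letter $s$ creates. One letter $\emptyset\in\mathcal S$ stands for silence. In slot $t$, node 2 observes $Z_t=A_t$ if $S_t=\emptyset$, and an erasure otherwise. It can thus simulate any direct link whose noise is independent of the noise at the relay. The code may not rely on this link.

The *downlink* is a memoryless broadcast channel $W(y_1,y_2|x)$. Each phase has $n$ slots. Alphabets are finite, except in the Gaussian network of Theorem 4.

The messages $M_1,M_2,M_c$ of node 1, node 2 and the relay are uniform. Let $T_i$ consist of $M_i$ and the private randomness of node $i$. The variables $T_1,T_2,M_c$ are independent.

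**Definition 1.** A *code* consists of

- encoders $A^n=f_1(T_1)$ and $S^n=f_2(T_2)$;
- a relay decoder $g_0(Y_0^n)$ for $(M_1,M_2)$ and a stochastic relay encoder $f(x^n|m_c,y_0^n)$;
- decoders $g_1(Y_1^n,T_1)$ for $(M_c,M_2)$ and $g_2(Y_2^n,T_2)$ for $M_1$.

The first performance criterion is the probability $\mu^{(n)}$ that some decoder errs when all nodes follow the code.

The second is secrecy. An *attack* replaces $f_2$ by arbitrary rules $S_t=\sigma_t(\Omega,Z^{t-1})$, where $\Omega$ is private randomness. The *view* of node 2 is $(\Omega,S^n,Z^n,Y_2^n)$. Let $\lambda^{(n)}$ be the supremum, over all attacks and all $m_1,m_c,m_c'$, of the distance between the laws of the view given $(m_1,m_c)$ and given $(m_1,m_c')$. The attack may therefore depend on $m_1$. By conditioning on $\Omega$, it suffices to bound $\lambda^{(n)}$ for deterministic attacks.

**Definition 2.** Let $\mathcal B\subseteq\mathcal S$ be a nonempty *signal set*. A triple $(R_c,R_1,R_2)\in\mathbb R_+^3$ is *achievable* if for every $\delta>0$ there is a sequence of codes with the following properties. The rates of $M_c,M_2,M_1$ are eventually at least $R_c-\delta$, $R_1-\delta$, $R_2-\delta$. The encoder $f_2$ uses letters outside $\mathcal B$ in only $o(n)$ slots. Finally, $\mu^{(n)},\lambda^{(n)}\to0$. The achievable triples form the *secrecy capacity region* $\mathcal C(\mathcal B)$.

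The signal set constrains only the honest node, and $\mathcal B=\mathcal S$ is no constraint at all. The downlink by itself is described by the following known result.

**Theorem 1 ([1], [2]).** *The capacity-equivocation region $\mathcal C_{\rm BBC}$ is the set of all $(R_c,R_e,R_1,R_2)\in\mathbb R_+^4$ with $R_e\le R_c$ and*

$$
\begin{aligned}
R_e&\le I(V;Y_1|U)-I(V;Y_2|U),\\
R_c+R_i&\le I(V;Y_1|U)+I(U;Y_i), && i=1,2,\\
R_i&\le I(U;Y_i), && i=1,2,
\end{aligned}\tag{1}
$$

*for some Markov chain $U\to V\to X\to Y_1Y_2$. The ranges of $U$ and $V$ can be bounded in terms of $|\mathcal X|$, and the region is closed.*

Let $\mathcal C_{\rm MAC}(\mathcal B)$ be the set of nonnegative pairs with

$$
R_A\le I(A;Y_0|S,Q),\quad R_S\le I(S;Y_0|A,Q),\quad R_A+R_S\le I(A,S;Y_0|Q)\tag{2}
$$

for some $P_QP_{A|Q}P_{S|Q}$ with $S\in\mathcal B$. Let $\mathcal R(\mathcal B)$ be the set of triples for which some key rate $R_k\in[0,R_c]$ satisfies

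$$
(R_2+R_k,R_1)\in\mathcal C_{\rm MAC}(\mathcal B),\qquad (R_c,R_c-R_k,R_1,R_2)\in\mathcal C_{\rm BBC}.\tag{3}
$$

Let $\mathcal R_0(\mathcal B)$ be the subset obtained with $R_k=0$. It is the secrecy capacity region of [1], limited by the MAC phase.

**Definition 3.** The uplink is *overwritable* [13], [14] if for every $(a',s')$ there is a distribution $q(\cdot|a',s')$ on $\mathcal S$ with

$$
\sum_s q(s|a',s')\,G(\cdot|a,s)=G(\cdot|a',s')\quad\text{for all }a\in\mathcal A .
$$

A letter $b$ is *verifiable* if $G_b\ne G_\emptyset$ and $G_b$ is an extreme point of $\operatorname{conv}\{G_s:s\in\mathcal S\}$.

We can now state the main results.

**Theorem 2.** *Let all alphabets be finite.*

*i) If the uplink is overwritable, then $\mathcal C(\mathcal B)=\mathcal R_0(\mathcal B)$ for every $\mathcal B$.*

*ii) If it is not overwritable and all letters of $\mathcal B$ are verifiable, then $\mathcal C(\mathcal B)=\mathcal R(\mathcal B)$. This region does not grow if secrecy is required only against a node 2 that follows the code and does not observe $Z^n$.*

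For unrestricted signaling, put $\kappa=0$ if the uplink is overwritable or has no verifiable letter. Otherwise let $\kappa$ be the largest Shannon capacity of a channel $G_b$ with $b$ verifiable.

**Theorem 3.** *For every finite network, the largest confidential rate in $\mathcal C(\mathcal S)$ is*

$$
\max\{R_c:(R_c,[R_c-\kappa]^+,0,0)\in\mathcal C_{\rm BBC}\}.
$$

*Moreover, if the uplink is not overwritable and $G_\emptyset$ is not an extreme point of $\operatorname{conv}\{G_s\}$, then $\mathcal C(\mathcal S)=\mathcal R(\mathcal S)$.*

**Remark 1.** Let the downlink deliver one noiseless bit to both nodes, so that [1] gives no secrecy. Let $A$ be binary. Suppose that silence gives $Y_0=A$, and that three further letters give $Y_0=A\oplus1$, $Y_0=0$ and $Y_0=1$. This uplink is overwritable, so the largest confidential rate is zero. If the letter giving $Y_0=1$ is removed, the rate becomes one bit. If the letter giving $Y_0=A\oplus1$ is removed as well, it is zero again.

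In the *Gaussian network*, all inputs are real, silence is $S=0$, and

$$
Y_0=A+S+N_0,\qquad Y_i=X+N_i,\quad i=1,2 .
$$

The noises are Gaussian with variances $1,\sigma_1^2,\sigma_2^2$. When all nodes follow the code, the expected average powers of $A^n,S^n,X^n$ are at most $P_A,P_S,P>0$. Attacks have no power constraint. Put $\gamma_i=P/\sigma_i^2$.

**Theorem 4.** *The secrecy capacity region of the Gaussian network is the set of all $(R_c,R_1,R_2)\in\mathbb R_+^3$ satisfying*

$$
R_2+R_k\le C(P_A),\quad R_1\le C(P_S),\quad R_1+R_2+R_k\le C(P_A+P_S),\tag{4}
$$

$$
\begin{aligned}
R_c-R_k&\le C(\beta\gamma_1)-C(\beta\gamma_2),\\
R_c+R_i&\le C(\beta\gamma_1)+C(\gamma_i)-C(\beta\gamma_i), && i=1,2,\\
R_i&\le C(\gamma_i)-C(\beta\gamma_i), && i=1,2,
\end{aligned}\tag{5}
$$

*for some $R_k\in[0,R_c]$ and $\beta\in[0,1]$, with $\beta=0$ if $\gamma_1\le\gamma_2$. This region does not grow if secrecy is required only against a node 2 that follows the code and does not observe $Z^n$.*

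Setting $R_1=R_2=0$ and optimizing over $\beta$ gives the following.

**Corollary 1.** *For every $P_S>0$, the largest confidential rate of the Gaussian network is*

$$
\min\big\{C(\gamma_1),\ C(P_A)+[C(\gamma_1)-C(\gamma_2)]^+\big\}.
$$

An arbitrarily weak prescribed signal from node 2 therefore gives the same confidential rate as removing its direct link. The rate is positive however good the downlink to node 2 is.

## III. Secrecy-Achieving Coding Strategy

Node 1 appends a random string to its message and replaces a few code symbols by random test symbols. Afterwards it announces the tests to the relay. If they are passed, the relay extracts a key from the string and uses it in the downlink. Otherwise it aborts and broadcasts a fixed word.

### A. Test Functions

Write $\mathbb E_{a,s}$ for expectation when the uplink inputs are $(a,s)$. Write $\bar{\mathbb E}_s$ when $A$ is uniform on $\mathcal A$ and $S=s$. In the finite case we keep only one letter of $\mathcal B$ for each channel $G_b$, which leaves $\mathcal C_{\rm MAC}(\mathcal B)$ unchanged. In the Gaussian case, $\mathcal A$ and $\mathcal B$ denote finite constellations with $|\mathcal A|\ge2$ and $0\notin\mathcal B$, while attacks still range over $\mathcal S=\mathbb R$.

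**Lemma 1.** *In the setting of Theorem 2 ii), and for the Gaussian uplink, the following hold.*

*i) There are $a_0\in\mathcal A$, $s_0\in\mathcal S$ and a bounded function $\varphi(y_0)$ with*

$$
\mathbb E_{a_0,s_0}\varphi\ge1,\qquad \bar{\mathbb E}_s\varphi\le0\quad\text{for all }s\in\mathcal S .
$$

*ii) There are a map $\rho:\mathcal S\to\mathcal B\cup\{\emptyset\}$ with $\rho(\emptyset)=\emptyset$ and bounded functions $\psi_b(a,y_0)$, $b\in\mathcal B$, such that for all $s\in\mathcal S$ and $a\in\mathcal A$,*

$$
\bar{\mathbb E}_b\psi_b=0,\qquad \bar{\mathbb E}_s\psi_b\ge\mathbf 1\{\rho(s)\ne b\},\qquad \mathbb E_{a,\emptyset}\psi_b\ge1 .\tag{6}
$$

*Proof.* Consider first the finite case. Let $\bar G_s$ be the average over $a$ of the rows $G(\cdot|a,s)$, and let $\mathcal K=\operatorname{conv}\{\bar G_s\}$.

Suppose that all rows lie in $\mathcal K$. An extreme point $\bar G_s$ of $\mathcal K$ is then an average of rows in $\mathcal K$, so $G(\cdot|a,s)=\bar G_s$ for all $a$. Every row is a mixture of such extreme points, which makes the uplink overwritable. Hence some row $G(\cdot|a_0,s_0)$ lies outside $\mathcal K$, and a separating hyperplane gives i).

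For ii), put $\rho(s)=b$ if $G_s=G_b$ with $b\in\mathcal B$, and $\rho(s)=\emptyset$ if there is no such $b$. Since $G_b$ is a vertex of a polytope, there is an affine function $L$ with $L(G_b)=0$ and $L(G_s)\ge1$ whenever $G_s\neq G_b$. We can write $L(G_s)=\bar{\mathbb E}_s\psi$ for a suitable $\psi(a,y_0)$. Set

$$
\psi_b(a,y_0)=\psi(a,y_0)-\mathbb E_{a,\emptyset}\psi+L(G_\emptyset).
$$

The added terms average to zero over $a$, so $\bar{\mathbb E}_s\psi_b=L(G_s)$. Also $\mathbb E_{a,\emptyset}\psi_b=L(G_\emptyset)\ge1$.

In the Gaussian case let $h(y)=\sqrt2\,e^{-y^2/2}$, so that $\mathbb E\,h(u+N_0)=e^{-u^2/4}$. Let $\Delta$ be the smaller of the minimum distances of $\mathcal A$ and of $\mathcal B\cup\{0\}$, and put $c=1-e^{-\Delta^2/16}$.

Fix any $a_0$ and $s_0$. The function $h(y_0-a_0-s_0)$ has mean 1 under $(a_0,s_0)$. For every $s$, some $a\in\mathcal A$ has $|a+s-a_0-s_0|\ge\Delta/2$, so its mean under $\bar{\mathbb E}_s$ is at most $1-c/|\mathcal A|$. An affine rescaling gives i).

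For ii), let $\rho(s)$ be a nearest point of $\mathcal B\cup\{0\}$ and put $\psi_b=(1-h(y_0-a-b))/c$. Then $\mathbb E_{a,s}\psi_b=(1-e^{-(s-b)^2/4})/c$. Since $\rho(s)\ne b$ implies $|s-b|\ge\Delta/2$, (6) follows. ∎

### B. Codebook Design

Fix a back-off $\theta\in(0,1)$ and put

$$
\eta=n^{-1/8},\qquad \ell=n^{7/8}.
$$

The uplink uses codewords $a^n(w)\in\mathcal A^n$ and $b^n(m)\in\mathcal B^n$. Node 1 draws independent flags $F_t$ with $\mathbb P\{F_t=1\}=\eta$. It sends $A_t=a_t(w)$ if $F_t=0$, and a fresh uniform symbol from $\mathcal A$ if $F_t=1$.

Fix a distribution in (2) and a sequence $q^n$ whose type tends to $P_Q$. Let $d(w,m)$ be the $L^1$ distance between $P_{QASY_0}$ and the joint type of $(q^n,a^n(w),b^n(m),Y_0^n)$. In the Gaussian case, $Y_0$ is replaced here and in (2) by a finite quantization. A pair $(w,m)$ *wins* if $d(w,m)\le\delta$ and every other pair has $d>3\delta$.

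**Lemma 2.** *Let the codebook rates be at most $1-\theta/2$ times a pair satisfying (2). There are $\delta>0$ and codebooks such that, for uniform indices and an honest node 2, the transmitted pair wins with probability tending to one.*

*Proof.* Draw the codewords independently from $P_{A|Q}$ and $P_{S|Q}$. With high probability only $o(n)$ slots are flagged, so $d\to0$ in probability for the transmitted pair. A pair with a wrong first index, second index, or both has $d\le3\delta$ with probability at most $2^{-n(I-\epsilon(\delta))}$. Here $I$ is the corresponding bound in (2), and $\epsilon(\delta)\to0$ as $\delta\to0$. This is the usual packing estimate [17, Ch. 4], which uses only the independence of the wrong codewords from the output. The union bound finishes the proof for small $\delta$. ∎

For the downlink we combine the two-layer codebook of [1] with a one-time pad, as in [6], [7]. Secrecy must hold for each $m_2$, since node 2 can choose its message.

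**Lemma 3.** *Let $(R_c,R_c-R_k,R_1,R_2)$ satisfy (1) with finite $U,V,X$, where $0\le R_k\le R_c$. Suppose that the relay knows $m_1,m_2$ and shares with node 1 a uniform key of $\lfloor n(1-\theta)R_k\rfloor$ bits. There are downlink codes with rates tending to $(1-\theta)(R_c,R_1,R_2)$ and vanishing average error. For these codes, the distance between the laws of $Y_2^n$ given $(m_1,m_2,m_c)$ and given $(m_1,m_2,m_c')$ tends to zero uniformly in all messages.*

*Proof.* Put $I_i=I(V;Y_i|U)$ and

$$
R_s=\min\{R_c,I_1-I_2\},\qquad R_p=R_c-R_s,\qquad R_0=[R_c-I_1]^+ .
$$

By (1) we have $R_p\le R_k$, $0\le R_p-R_0\le I_2$, and $R_i+R_0\le I(U;Y_i)$.

Split $m_c$ into a part $m_s$ of rate $(1-\theta)R_s$ and a part of rate $(1-\theta)R_p$. Encrypt the second part with the key. Split the ciphertext into $c_0$, of rate $(1-\theta)R_0$, and a remainder $j$. If $R_s>0$, pad $j$ with fresh random bits to rate $I_2+\theta R_s/2$. The pair $(c_0,j)$ is uniform and independent of the messages.

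Draw words $u^n(m_1,m_2,c_0)$ from $P_U^n$. For each of them, draw words $v^n(m_s,j)$ from $P_{V|U}^n(\cdot|u^n)$. The relay sends the selected $v^n$ through $P_{X|V}$. If the type of $u^n$ is not within $n^{-1/4}$ of $P_U$, it sends a fixed word instead. This exception has vanishing probability.

Node $i$ knows $m_i$, so it can decode the first layer because $R_i+R_0\le I(U;Y_i)$. The second layer has rate zero or rate below $I_1$, so node 1 can decode it too. The expected error thus vanishes.

If $R_s=0$, secrecy is perfect. Otherwise fix a typical $u^n$ and $m_s$, and let $\mathcal J$ be the range of $j$. Let $D$ be the distance between $P_{Y_2|U}^n(\cdot|u^n)$ and the output law averaged over $j$. The soft covering lemma [18, Sec. VII] states that, for every $\tau$,

$$
\mathbb E D\le\mathbb P\{\imath>\tau\}+\tfrac12\sqrt{2^\tau/|\mathcal J|},
$$

where $\imath$ is the information density of $V^n$ and $Y_2^n$ given $u^n$. It has mean $n(I_2+o(1))$ and variance $O(n)$. Taking $\tau=n(I_2+\theta R_s/4)$ gives $\mathbb ED\to0$ uniformly.

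One codeword changes $D$ by at most $1/|\mathcal J|$. By McDiarmid's inequality,

$$
\mathbb P\{D>\mathbb ED+1/n\}\le e^{-2|\mathcal J|/n^2}.
$$

This is doubly exponentially small. Hence some reliable codebook has $D=o(1)$ for all typical first-layer words and all $m_s$ simultaneously. Averaging over $c_0$ proves the claim. ∎

### C. Verification of Node 2

Node 1 must be able to announce a short string that node 2 cannot alter. Following [15], [19], we contrast constant and random inputs, in a repetition format like that of integrity codes [20].

**Lemma 4.** *Given Lemma 1 i), a string of $O(n^{7/8}\log n)$ bits can be sent in $o(n)$ uplink slots with the following guarantees. It is decoded with probability $1-o(1)$ if node 2 is honest. Under every attack, even one that knows the string, the relay outputs a wrong string with probability $o(1)$, uniformly. The relay may abort instead of giving an output.*

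*Proof.* Use two blocks of $\lceil\log^2n\rceil$ slots for each bit. One block repeats $a_0$, and the other contains fresh uniform symbols. Their order encodes the bit. An honest node 2 sends $s_0$.

The relay marks a block if the average of $\varphi(Y_{0,t})$ over it is at least $1/2$. It reads the bit if exactly one block is marked, and aborts otherwise.

In a random block, $S_t$ is chosen before $A_t$ is drawn. Hence $\varphi(Y_{0,t})$ has nonpositive mean given the past. By Azuma's inequality, this block is marked with probability $e^{-\Omega(\log^2n)}$ under every attack. A wrong bit requires this event. With an honest node 2, the constant block is unmarked with probability of the same order. A union bound over the bits completes the proof. ∎

The uplink protocol has two stages. The *main stage* is the $n$-slot transmission of Section III-B. In the *announcement stage*, node 1 uses Lemma 4 to send a pair $(J,\Xi)$.

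The string $J$ lists the flagged slots and their symbols. It also contains a fresh uniform element $r$ of a field of size $\Theta(n^3)$, and the value $h_w(r)$ of the polynomial whose coefficients are the $O(n)$ bits of $w$. If more than $2\eta n$ slots are flagged, $J$ is a failure symbol. The string $\Xi$ is an independent uniform seed of $O(\log n)$ bits.

The relay *accepts* $(\hat w,\hat m_2)$ if all of the following hold:

1. It decodes an announcement without the failure symbol.
2. The pair $(\hat w,\hat m_2)$ wins.
3. The value $h_{\hat w}(r)$ equals the announced one.
4. With the announced flags and symbols,

$$
\Psi(\hat m_2):=\sum_{t=1}^nF_t\,\psi_{b_t(\hat m_2)}(A_t,Y_{0,t})\le\frac{\eta\ell}{2|\mathcal A|}.\tag{7}
$$

The difficulty is that (7) tests a codeword chosen from the same noisy outputs, among exponentially many candidates. The margin in the definition of winning removes this freedom.

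**Lemma 5.** *Let $d_1,\dots,d_M$ be functions of $n$ independent random variables. Suppose that each changes by at most $2/n$ when one variable is changed. Then there is a non-random index $m^*$ such that, with probability at least $1-2e^{-n\delta^2/2}$, no $m\ne m^*$ satisfies both $d_m\le\delta$ and $\min_{m'\ne m}d_{m'}>3\delta$.*

*Proof.* Put $D_j=\min_{m\le j}d_m$, which also has differences at most $2/n$. Let $m^*$ be the least $j$ with $\mathbb ED_j\le2\delta$, or $M$ if there is none.

If some $m<m^*$ satisfies the two conditions, then $D_{m^*-1}\le\delta$, although $\mathbb ED_{m^*-1}>2\delta$. If some $m>m^*$ does, then $D_{m^*}>3\delta$, although $\mathbb ED_{m^*}\le2\delta$. By McDiarmid's inequality, each event has probability at most $e^{-n\delta^2/2}$. ∎

The next lemma is the core of the proof. From now until the converse, $S^n$ and $Z^n$ refer to the main stage.

**Lemma 6.** *With an honest node 2, the relay accepts the transmitted pair with probability tending to one. Moreover, there is $\epsilon_n\to0$ such that the following holds for every $w$ and every attack, even one that depends on $w$. Except with probability $\epsilon_n$, acceptance implies that the announcement is correct, that $\hat w=w$, and that*

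$$
d_H\big(\rho(S^n),b^n(\hat m_2)\big)\le\ell .\tag{8}
$$

*In particular, node 2 was then silent in at most $\ell$ slots of the main stage.*

*Proof.* For an honest node 2, the terms of $\Psi(m_2)$ are independent and bounded, and they have mean zero by (6). Since $\eta\ell=n^{3/4}$, Hoeffding's inequality shows that (7) fails with probability $e^{-\Omega(\sqrt n)}$. Lemmas 2 and 4 now give the first claim.

Fix $w$ and a deterministic attack. By Lemma 4, a wrong announcement has probability $o(1)$. The winning index $\hat w$ depends only on the main stage and is therefore independent of $r$. So $\hat w\ne w$ and $h_{\hat w}(r)=h_w(r)$ occur together with probability $O(n^{-2})$.

It remains to bound the probability that some pair $(w,m)$ wins, satisfies (7) with the true flags and symbols, and violates (8). Condition on a possible value $(s^n,z^n)$ of $(S^n,Z^n)$. Because the attack is deterministic, this value occurs exactly when $A_t=z_t$ for all $t$ with $s_t=\emptyset$. This is a product event. Consequently the triples $(F_t,A_t,Y_{0,t})$ are conditionally independent, with $Y_{0,t}$ drawn from $G(\cdot|A_t,s_t)$.

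Apply Lemma 5 to the functions $d(w,m)$. It yields an index $m^*$, depending only on $(w,s^n,z^n)$, such that with high probability no pair $(w,m)$ with $m\ne m^*$ wins. If $m^*$ satisfies (8), we are done.

Otherwise write $b_t=b_t(m^*)$ and consider the conditional means of the terms of $\Psi(m^*)$. If $s_t\ne\emptyset$, the mean is

$$
\eta\,\bar{\mathbb E}_{s_t}\psi_{b_t}\ge\eta\,\mathbf 1\{\rho(s_t)\ne b_t\}.
$$

If $s_t=\emptyset$, it is

$$
\mathbb P\{F_t=1|A_t=z_t\}\;\mathbb E_{z_t,\emptyset}\psi_{b_t}\ge\eta/|\mathcal A| .
$$

Thus $\Psi(m^*)$ has conditional mean greater than $\eta\ell/|\mathcal A|$. By Hoeffding's inequality, it satisfies (7) with probability $e^{-\Omega(\sqrt n)}$.

All bounds are uniform in $w$, the attack and $(s^n,z^n)$. The last assertion follows from $\rho(\emptyset)=\emptyset\notin\mathcal B$. ∎

**Remark 2.** Authenticating $w$ and detecting silence would not be enough. Suppose that the relay sees a bit $A$ and a second bit, which node 2 can set to $0$, to $1$, or to $A$ without listening. If $m_2$ is sent uncoded, node 2 can make the relay decode $w$ correctly and also take the word of node 1 as $\hat m_2$. The relay then broadcasts it. Condition (8) excludes this, because it ties $\hat m_2$ to what node 2 already knows.

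### D. Achievable Secrecy Region

If $R_k=0$, an ordinary MAC code followed by Lemma 3 suffices. The decoded messages are independent of $m_c$, and Lemma 3 gives secrecy whatever they are. Hence $\mathcal R_0(\mathcal B)$ is achievable for every uplink.

Now let (3) hold with $R_k>0$, in the setting of Theorem 2 ii). Use message rates $(1-\theta)(R_c,R_1,R_2)$. Node 1 draws a uniform string $K$ of $k=\lfloor n(1-\theta/2)R_k\rfloor$ bits and sends $w=(m_1,K)$.

We use the existence of strong extractors [21, Ch. 6]. For $k'<k$ and $\epsilon>0$ there is a map $\operatorname{Ext}$ with a seed of $O(\log(k/\epsilon))$ bits and an output of $k'-2\log(1/\epsilon)-O(1)$ bits. For every $k$-bit source of min-entropy at least $k'$, the output and the seed together are within $\epsilon$ of uniform.

Take $k'=\lfloor k-n^{15/16}\rfloor$ and $\epsilon=1/n$, and put $\tilde K=\operatorname{Ext}(K,\Xi)$. For large $n$ this key is long enough for Lemma 3. After accepting, the relay applies Lemma 3 with its decoded messages and its copy of $\tilde K$.

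Under honest behavior, $\tilde K$ is nearly uniform and independent of the messages. So $\mu^{(n)}\to0$ by Lemmas 3 and 6. The $o(n)$ extra slots do not affect the rates.

To prove secrecy, fix $m_1$ and a deterministic attack. Let $\mathcal E$ be the event that $J$ is not the failure symbol and that some pair $(w,\hat m_2)$, with the true $w$, wins and satisfies (7) and (8). Here (7) is evaluated with the true flags and symbols. Define

$$
\Lambda=\begin{cases}(J,S^n,Z^n,\hat m_2)&\text{on }\mathcal E,\\ \bot&\text{otherwise.}\end{cases}
$$

We count the values of $\Lambda$. On $\mathcal E$, node 2 hears at most $\ell$ symbols, and these determine $(S^n,Z^n)$. The word $b^n(\hat m_2)$ lies in a Hamming ball of radius $\ell$ around $\rho(S^n)$. It determines $\hat m_2$, since a message that shares its codeword with another cannot win. Hence $\Lambda$ takes at most $N$ values, where

$$
\log N=O(n^{7/8}\log n)
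$$

uniformly in the attack.

The values of $\Lambda$ with probability below $1/(nN)$ have total probability at most $1/n$. Given any other value, $K$ has min-entropy at least $k-\log(nN)\ge k'$. The seed $\Xi$ is independent of $(K,\Lambda)$. Therefore $(\tilde K,\Lambda,\Xi)$ is within $2/n$ of the law in which $\tilde K$ is uniform and independent of $(\Lambda,\Xi)$.

Consider an ideal relay that accepts exactly when $\mathcal E$ occurs and the announcement is decoded correctly. It then uses $(m_1,\hat m_2,\tilde K)$. By Lemma 6, the real and the ideal relay act differently with probability at most $\epsilon_n$.

Outside $\mathcal E$, the ideal relay sends a fixed word, so the view does not involve $m_c$. On $\mathcal E$, the whole view, including the announcement stage and any abort, is generated from $(\Lambda,\Xi,\tilde K,m_c)$ and fresh randomness. We may thus replace $\tilde K$ by an independent uniform key at a cost of $2/n$, and apply Lemma 3 for each value of $\hat m_2$. This gives

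$$
\lambda^{(n)}\le2\epsilon_n+4/n+o(1).
$$

Letting $\theta\to0$ proves achievability in Theorem 2.

*Theorem 3.* If $\kappa>0$, take $\mathcal B=\{b\}$ with $b$ attaining $\kappa$. If $\kappa=0$, use $\mathcal R_0(\mathcal S)$. If $G_\emptyset$ is not extreme, every $G_s$ is a mixture of channels of verifiable letters. Replacing each letter by such a mixture does not decrease any bound in (2). So the verifiable letters already achieve $\mathcal R(\mathcal S)$.

*Theorem 4.* Take independent Gaussian inputs $A$ and $S$. Take $V=X=U+U'$, with independent Gaussian $U,U'$ of variances $(1-\beta)P$ and $\beta P$. Then (2) and (1) become (4) and (5).

Quantize $A,S,U,U'$ to finite constellations with strictly smaller resulting powers, and quantize $Y_0$ for Lemma 2. The quantizer of $S$ can avoid the level 0. The mutual informations converge to their Gaussian values [17, Ch. 3]. Moreover, $I(V;Y_1|U)\ge I(V;Y_2|U)$ throughout, because either $U'=0$ or the downlink is degraded. Hence any point of the region, scaled by a factor below one, satisfies (1) and (2) for a fine enough quantization.

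Lemmas 1–6 apply, and Lemma 3 does not need finite outputs. All transmitted symbols are bounded, and only a vanishing fraction of the random codewords exceeds its power limit. So the power constraints hold for large $n$.

### E. Weak Converse

Take codes with $\mu^{(n)},\lambda^{(n)}\to0$, and let $T=(T_1,T_2)$. Pass to a subsequence along which all normalized quantities converge. Write $R_c,R_1,R_2$ for the limiting rates and, under honest behavior, put

$$
R_e=\lim\tfrac1nH(M_c|Y_2^n,T).
$$

The claimed regions are closed and remain valid when rates are decreased, so it suffices to treat these limits.

*The downlink.* Fano's inequality gives, up to terms $o(n)$,

$$
\begin{aligned}
nR_i&\le I(T;Y_i^n),\qquad nR_c\le I(M_c;Y_1^n|T),\\
nR_e&\le I(M_c;Y_1^n|T)-I(M_c;Y_2^n|T).
\end{aligned}\tag{9}
$$

For finite alphabets we follow [3]. Let $t$ be a uniform time index, $U=(t,T,Y_1^{t-1},Y_{2,t+1}^n)$, and $V=(U,M_c)$. Put

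$$
\Sigma=\tfrac1n\sum_tI(Y_{2,t+1}^n;Y_{1,t}|T,Y_1^{t-1}),
$$

and define $\Sigma'$ likewise with $M_c$ added to the conditioning. The chain rule and Csiszár's sum identity give, for $i=1,2$,

$$
\tfrac1nI(T;Y_i^n)\le I(U;Y_i)-\Sigma,\qquad \tfrac1nI(M_c;Y_i^n|T)=I(V;Y_i|U)+\Sigma-\Sigma'.
$$

Since $\Sigma,\Sigma'\ge0$, (9) implies $(R_c,R_e,R_1,R_2)\in\mathcal C_{\rm BBC}$.

In the Gaussian case we may take the downlink to be physically degraded. If $\gamma_1\le\gamma_2$, (9) gives $R_e=0$ and $R_c+R_i\le C(\gamma_i)$.

If $\gamma_1>\gamma_2$, define $\beta\in[0,1]$ by $I(X^n;Y_1^n|T)=nC(\beta\gamma_1)$. The conditional entropy power inequality gives $I(X^n;Y_2^n|T)\ge nC(\beta\gamma_2)$. Hence

$$
I(T;Y_i^n)\le n\big(C(\gamma_i)-C(\beta\gamma_i)\big),\qquad I(M_c;Y_1^n|T)\le nC(\beta\gamma_1).
$$

By degradedness, the difference in (9) is at most

$$
I(X^n;Y_1^n|T)-I(X^n;Y_2^n|T)\le n\big(C(\beta\gamma_1)-C(\beta\gamma_2)\big).
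$$

In both cases (5) holds with $R_k=R_c-R_e$.

*The key.* Fix any attack, and let $\Gamma$ be any part of the view of node 2 in the uplink. The law of $(M_c,M_1,\Gamma,Y_2^n)$ is within $\lambda^{(n)}$ of the law in which $M_c$ is independent of the rest. A maximal coupling and Fano's inequality therefore give

$$
nR_c\le H(M_c|Y_2^n,M_1,\Gamma)+o(n).\tag{10}
$$

Since $(T_1,\Gamma)\to Y_0^n\to(M_c,Y_2^n)$ is a Markov chain, it follows that

$$
nR_c\le H(M_c|Y_2^n,T_1,\Gamma)+I(T_1;Y_0^n|M_1,\Gamma)+o(n).\tag{11}
$$

We apply these bounds to three behaviors of node 2.

*Obedience.* Let node 2 follow the code, and take $\Gamma=T_2$. With $R_k=R_c-R_e$, (11) gives $nR_k\le I(T_1;Y_0^n|M_1,T_2)+o(n)$. The relay decodes both messages, so, up to terms $o(n)$,

$$
\begin{aligned}
n(R_2+R_k)&\le I(T_1;Y_0^n|T_2),\\
nR_1&\le I(T_2;Y_0^n)\le I(T_2;Y_0^n|T_1),\\
n(R_1+R_2+R_k)&\le I(T;Y_0^n).
\end{aligned}
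$$

The standard single-letter bounds for the MAC now give $(R_2+R_k,R_1)\in\mathcal C_{\rm MAC}(\mathcal B)$, or (4) in the Gaussian case. The $o(n)$ slots outside $\mathcal B$ vanish in the limit. Thus $\mathcal C(\mathcal B)\subseteq\mathcal R(\mathcal B)$ for every $\mathcal B$. Since $Z^n$ was not used, this completes the proofs of Theorem 2 ii), Theorem 4 and the second part of Theorem 3.

*Overwriting.* Suppose that the uplink is overwritable. Node 2 draws its own copy $\tilde T$ of $T$ and computes the inputs $(\tilde A^n,\tilde S^n)$ that honest nodes would send. It then draws $S_t$ from $q(\cdot|\tilde A_t,\tilde S_t)$.

Whatever node 1 sends, $(\tilde T,Y_0^n,M_c,Y_2^n)$ has the honest law of $(T,Y_0^n,M_c,Y_2^n)$. Taking $\Gamma=\tilde T$ in (10) gives $R_c\le R_e$. Hence $R_k=0$, which proves Theorem 2 i) and the overwritable case of Theorem 3.

*Hidden listening.* Choose one letter for each extreme point of $\operatorname{conv}\{G_s\}$, using $\emptyset$ if $G_\emptyset$ is extreme. Every chosen letter other than $\emptyset$ is verifiable. Node 2 computes its honest word and independently replaces each letter by a random chosen letter with the same average channel. The law of $(T,Y_0^n)$ is unchanged.

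Take $\Gamma=(T_2,S^n,Z^n)$. The first term in (11) is at most $nR_e+o(n)$, and

$$
I(T_1;Y_0^n|M_1,\Gamma)\le\sum_tI(A_t;Y_{0,t}|S_t,Z_t).
$$

A silent slot contributes zero, because there $Z_t=A_t$. For an uplink that is not overwritable, every other slot contributes at most $\kappa$. Hence $R_c-R_e\le\kappa$, which completes the proof of Theorem 3. ∎

## IV. Discussion

We have studied privacy against a node that takes part in the MAC phase and may cheat there. For Gaussian channels, and for finite uplinks that are not overwritable and are used with verifiable letters, the relay need not trust this node. Its half-duplex constraint, together with a vanishing fraction of test symbols, gives the same rates as obedience and the absence of a direct link.

The half-duplex constraint is essential. If node 2 could hear $A^n$ without noise while transmitting, the choice $\Gamma=(T_2,A^n)$ in (11) would force $R_k=0$. The intermediate case of a node with residual self-interference is not covered here.

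One finite case also remains open. If the uplink is not overwritable and silence is an extreme letter that the honest node may use freely, pauses carry its message but also expose the key. We have determined the largest confidential rate for such networks, but in general not the whole trade-off with the bidirectional rates.
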